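# Cluster Consensus on Matrix-weighted Switching Networks with Sparse Null Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cluster consensus on undirected, possibly signed, matrix-weighted networks that switch among infinitely many topologies. Call a set of reals *sparse* if no rational function with integer coefficients maps a Cartesian power of it onto a dense subset of the line. Call a family of subspaces sparse if its members have defining equations with coefficients in one sparse set. Pan et al. obtained cluster consensus when the integral Laplacians of successive time windows share one null space and every window contracts its orthogonal complement by a uniform factor. Under the same contraction hypothesis, we let the null spaces vary arbitrarily in a sparse family. If instead the edge weights have sparse null spaces and are uniformly conditioned on their ranges, cluster consensus holds for every locally integrable signal, with no dwell time or contraction hypothesis. For uniformly conditioned $d\times d$ weights, $d\ge2$, sparseness is also necessary for this guarantee to hold at every network size, provided that $d=2$ or the null spaces include $d+1$ hyperplanes in general position. For example, planar rank-one weights with null lines of slopes $2^{-k}$ always give cluster consensus, whereas slopes $1/k$ can keep three agents from converging.

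## 1. Introduction

Matrix-valued edge weights describe agents whose state components influence one another [1]. A semidefinite weight constrains only some directions, so a connected network may settle into several clusters. Whether it settles at all is a separate question. With symmetric nonnegative scalar weights, trajectories converge however the weights vary [2]. With matrix weights this fails, because a slowly turning null space can carry the state along with almost no loss of norm.

Pan, Shao, Mesbahi, Li and Xi [3, Theorem 2] proved cluster consensus for infinitely many topologies under three hypotheses: a dwell time, a common null space for the integral Laplacians of successive windows, and a uniform contraction on each window. Later work treats directed signed networks under a dwell time [4] or a definiteness condition on the grounded Laplacian [5]. For general semidefinite gradient flows, Chitour, Mason and Prandi [6] determined which bounds on window integrals force convergence to the origin.

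Products of projections pose a related problem. For a finite family of subspaces of a Euclidean space, every order converges [7]. Kirchheim, Kopecká and Müller [8, 9] bounded the displacement of such a product by its loss of squared norm, a type of estimate also used by Sakai [10]. Results for infinite families, such as [11, 12], impose conditions on the sequence of factors. We know of no earlier characterization of the infinite weight families that give cluster consensus under all switching.

We prove three results.

1. The common null space in [3, Theorem 2] can be replaced by any sparse family of null spaces, keeping the uniform contraction (Theorem 1).
2. For uniformly conditioned edge weights with sparse null spaces, all three hypotheses can be dropped (Theorem 2). A condition on the integral Laplacians alone then identifies the steady state (Corollary 1).
3. For uniformly conditioned weights, sparseness is necessary for this guarantee to hold at all network sizes, if $d=2$ or the null spaces include $d+1$ hyperplanes in general position (Theorem 3 and Corollary 2).

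Our notion of sparseness adapts one from Friedman and Miller's work on o-minimal structures [13]. The dimension argument in the Appendix adapts a lemma of Fornasiero, Hieronymi and Miller [14], who credit its geometric step to Falconer. The necessity proof uses von Staudt's classical encoding of arithmetic by incidences, and the familiar device of slowly turning projections, as in [15].

§2 and §3 give the definitions and the problem. §4 contains the results, §5 gives examples, and §6 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(x,r)$ for a closed ball, and $\preceq$ for the semidefinite order. The eigenvalues of a symmetric matrix are $\mu_1\ge\mu_2\ge\cdots$. For a subspace $F$, let $P_F$ be the orthogonal projection onto $F$ and let $\delta_F(x)=\|x-P_Fx\|$. Subspaces converge when their projections do. A set is *$r$-separated* if its distinct points are at least $r$ apart.

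A *frame* in $\mathbb R^d$, $d\ge2$, is a set of $d+1$ hyperplanes through $0$, any $d$ of which meet only at $0$. A set of positive semidefinite matrices is *uniformly conditioned* if the ratio of the largest to the smallest positive eigenvalue is bounded over its nonzero members.

### 2.2. Graph Theory

A matrix-weighted switching network on nodes $1,\dots,n$ has symmetric weights $A_{ij}(t)=A_{ji}(t)\in\mathbb R^{d\times d}$, each positive or negative semidefinite. A zero weight means that the edge is absent. Write $A_{ij}=\operatorname{sgn}(A_{ij})|A_{ij}|$ with $|A_{ij}|\succeq0$. Signs may change with time.

Put $N=dn$. The Laplacian is the symmetric $N\times N$ matrix $L(t)\succeq0$ given by
$$x^\top Lx=\sum_{i<j}\big(x_i-\operatorname{sgn}(A_{ij})x_j\big)^\top|A_{ij}|\big(x_i-\operatorname{sgn}(A_{ij})x_j\big).$$

### 2.3. Sparse Families

**Definition 1.** Let $S\subseteq\mathbb R$ be nonempty. A *rational image* of $S$ of *size* $h$ is a set
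$$\{f(s)/g(s): s\in S^h,\ g(s)\neq0\},$$
where $f,g$ are real polynomials of degree at most $h$. It is an *integer image* if $f,g$ have integer coefficients. The set $S$ is *sparse* if none of its integer images is dense in $\mathbb R$.

A family of subspaces is *sparse* if there is one sparse set $S$ such that every member is the null space of a matrix with entries in $S$.

Finite families are sparse, and §5 gives infinite examples. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $S$ be sparse.*

*(i) For every $h$ and $\varepsilon>0$ there is $C$ such that, for every rational image $E$ of size $h$ and every $r\in(0,1]$, each $r$-separated subset of $E\cap[-1,1]$ has at most $Cr^{-\varepsilon}$ points.*

*(ii) Every nonempty finite union of rational images of $S$ is sparse.*

By (ii), a family stays sparse when finitely many subspaces are added or a fixed invertible linear map is applied. Also, the entries of all matrices $P_F$ and $I-P_F$, for $F$ in a sparse family, form a sparse set. Indeed, $I-P_F=M^\top(MM^\top)^{-1}M$ when $F=\operatorname{null}(M)$ and $M$ has independent rows.

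## 3. Problem Formulation

The agents have states $x_i\in\mathbb R^d$ and follow the protocol
$$\dot x_i=-\sum_{j\ne i}|A_{ij}(t)|\big(x_i-\operatorname{sgn}(A_{ij}(t))x_j\big),$$
that is,
$$\dot x=-L(t)x.\tag{1}$$

**Assumption 1.** The weights are locally integrable on $[0,\infty)$.

This assumption is in force throughout. Solutions are absolutely continuous, and for $s\le t$,
$$\|x(s)\|^2-\|x(t)\|^2=2\int_s^t x^\top Lx.\tag{2}$$

**Definition 2** (cf. [3]). System (1) *admits cluster consensus* if $x^*=\lim_{t\to\infty}x(t)$ exists for every initial state. The clusters are the sets of agents with equal limits.

Given times $0=\tau_0<\tau_1<\cdots\to\infty$, let $\Phi_l$ be the transition matrix over the window $[\tau_l,\tau_{l+1}]$, and put
$$\widetilde L_l=\int_{\tau_l}^{\tau_{l+1}}L(t)\,dt,\qquad V_l=\operatorname{null}(\widetilde L_l),\qquad m_l=\dim V_l.$$
Up to normalization, $\widetilde L_l$ is the integral Laplacian of [3]. We consider two alternative hypotheses.

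**Assumption 2.** For some choice of windows, the family $\{V_l\}$ is sparse, and there is $q<1$ with $\mu_{m_l+1}(\Phi_l^\top\Phi_l)\le q$ whenever $m_l<N$.

**Assumption 3.** There are a sparse family $\mathcal K$ of subspaces of $\mathbb R^d$ and $\kappa\ge1$ with the following property. For almost every $t$ and every edge, some finite sum $M=\sum_{K\in\mathcal K}c_K(I-P_K)$ with $c_K\ge0$ satisfies
$$|A_{ij}(t)|\preceq M\preceq\kappa|A_{ij}(t)|.$$

**Remark 1.** Assumption 3 holds if the matrices $|A_{ij}(t)|$ are uniformly conditioned and their null spaces form a sparse family. For a weight $A$, take $M=\|A\|(I-P_{\operatorname{null}(A)})$. The norms of the weights need no upper or lower bound.

## 4. Main Results

Both sufficient conditions rest on a displacement inequality for curves. To prepare for it, we enlarge the family of subspaces.

**Lemma 2.** *Every sparse family of subspaces of $\mathbb R^N$ is contained in a sparse family $\mathcal H\ni\{0\}$ with the following properties.*

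*(a) If $G,F\in\mathcal H$, $\dim F\ge\dim G$, and $\ell$ is a row of $I-P_F$, then $G\cap\operatorname{null}(\ell)\in\mathcal H$.*

*(b) There is $\Lambda\geq1$ such that, for all $x\in\mathbb R^N$, $m\geq1$ and $G_0,\dots,G_m\in\mathcal H$,*
$$\|(P_{G_m}-P_{G_0})x\|\le\Lambda\max_{i<m}\|(P_{G_{i+1}}-P_{G_i})x\|.$$

*Proof.* Add $\{0\}$. Then, for $j=N,\dots,1$ in turn, add the subspaces required by (a) with $\dim G=j$. New members have dimension $j-1$, so earlier rounds remain valid. After a round, every member is defined by rows of the matrices $I-P_F$ from the preceding family. Hence each round preserves sparseness.

For (b), suppose that $v=(P_{G_m}-P_{G_0})x\neq0$, and let $r\|v\|$ be the maximum on the right. The numbers
$$v^\top(P_{G_i}x-P_{G_0}x)/\|v\|^2$$
go from $0$ to $1$ in steps of size at most $r$. They lie in one rational image, of size $N^2$, of the sparse set of entries of the projections.

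If $r\le1/3$, each interval $[2kr,(2k+1)r]\subseteq[0,1]$ contains one of these numbers. This gives an $r$-separated set of at least $1/(3r)$ points. Lemma 1(i) with $\varepsilon=1/2$ therefore bounds $r$ below by a positive constant depending only on $\mathcal H$. ∎

The hypothesis of the next lemma says, roughly, that moving perpendicularly to $F$ costs $\delta_F$ per unit length.

**Lemma 3.** *Let $\mathcal F$ be a sparse family of subspaces of $\mathbb R^N$. Let $y:[a,b]\to\mathbb R^N$ be absolutely continuous, and let $\omega,\sigma\ge0$ be integrable. Suppose that for almost every $t$, all $\eta>0$ and all $p\in\mathbb R^N$,*
$$\delta_F(p)\le\delta_F(y(t))+\eta\ \ \forall F\in\mathcal F\quad\Longrightarrow\quad|p^\top\dot y(t)|\le\omega(t)+\eta\sigma(t).\tag{3}$$
*Then $\|y(b)-y(a)\|^2\le C\int_a^b\omega$, where $C$ depends only on $\mathcal F$.*

*Proof.* Enlarging the family preserves (3), so we work with $\mathcal H$ from Lemma 2. The letters $F,G$ denote members of $\mathcal H$, and $\lesssim$ hides constants depending only on $\mathcal H$. Fix $\eta>0$ and put
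$$D_F(x)=\delta_F(x)+\eta,\qquad\rho_j(x)=\inf_{\dim F\le j}D_F(x),\qquad[p]_{x,r}=\sup_F\frac{\delta_F(p)}{r+D_F(x)}.$$
Each $\rho_j$ is 1-Lipschitz and at least $\eta$. By homogeneity, (3) gives
$$|p^\top\dot y|\le[p]_{y,0}\,(\omega+\eta\sigma).$$

An *arc* is a restriction of $y$ to a closed subinterval, traversed in either direction. Write $\Delta$ for its displacement and $J$ for the integral of $\omega+\eta\sigma$ over it.

We find constants $c_j\in(0,1/2]$ and $C_j$, for $j=N,\dots,1$, such that the following hold for every arc starting at $x$ and every $0<r\le c_j\rho_{j-1}(x)$.

- **(A$_j$)** If the arc reaches distance $r$ from $x$, then $r^2\le C_jJ$.
- **(B$_j$)** If the arc stays in $B(x,r)$, then $|p^\top\Delta|\le C_j[p]_{x,r}(J+r^2)$ for all $p$.

In proving (A$_j$), we stop the arc when it first reaches distance $r$. Thus the arc stays in $B(x,r)$ in both cases.

For $j=N$, take $c_N=1/2$. If $z\in B(x,r)$ and $F\ne\mathbb R^N$, then $r+D_F(x)\le3D_F(z)$. Hence $|p^\top\Delta|\le3[p]_{x,r}J$, which gives (B$_N$). Taking $p=\Delta$, for which $[p]_{x,r}\le1$, gives (A$_N$).

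Now let $1\le j<N$ and assume both statements for $j+1$. Put $c=c_{j+1}$ and $\rho=\rho_{j-1}(x)$, and let $r\le c\rho/32$. We may assume that $\rho_j(x)<r/c$, since otherwise the statements for $j+1$ apply directly. Define the norm
$$\|v\|_*=\sup_{\dim F<j}\frac{\delta_F(v)}{D_F(x)}\le\frac{\|v\|}{\rho}.$$

*Step 1: subspaces near $x$ are almost parallel.* Call $G$ *near* if $\dim G\le j$ and $D_G(x)\le\rho/4$. This forces $\dim G=j$. Let $G$ be near, $v\in G$ and $z\in B(x,r)$. We claim that
$$\delta_F(v)\le2\|v\|_*\,\delta_F(P_Gz)\qquad\text{if }\dim F\ge j.\tag{4}$$

Let $\ell$ be a row of $I-P_F$ that does not vanish on $G$. Then $G'=G\cap\operatorname{null}(\ell)\in\mathcal H$ has dimension $j-1$. On $G$, the function $|\ell(\cdot)|$ is a constant multiple of $\delta_{G'}$. Moreover, $\delta_{G'}(v)\le\|v\|_*D_{G'}(x)$ and
$$\delta_{G'}(P_Gz)\ge D_{G'}(z)-D_G(z)\ge D_{G'}(x)-\rho/4-2r\ge\tfrac12D_{G'}(x).$$
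Thus $|\ell v|\le2\|v\|_*|\ell P_Gz|$. Squaring and summing over the rows proves (4).

For $\dim F<j$ we have $D_F(x)\le2D_F(z)$. Together with (4), this gives
$$\delta_F(v)\le2\|v\|_*\big(D_F(z)+D_G(z)\big)\qquad\text{for all }F.\tag{5}$$

If $F$ and $G$ are both near, (4) with $z=x$ yields
$$\|P_G-P_F\|\le\|(I-P_F)P_G\|+\|(I-P_G)P_F\|\le\frac4\rho\|(P_G-P_F)x\|.$$
Since $r\le\rho/8$, every $z\in B(x,r)$ then satisfies
$$\tfrac12\|(P_G-P_F)x\|\le\|(P_G-P_F)z\|\le\tfrac32\|(P_G-P_F)x\|.\tag{6}$$

*Step 2: subdivision of the arc.* Put $R=2r/c\le\rho/16$, so that $\rho_j\le R$ on $B(x,r)$. Start with $y_0=x$ and write $r_i=\rho_j(y_i)$. Let $y_{i+1}$ be the first later point of the arc at distance $cr_i$ from $y_i$. If there is none, let it be the endpoint and stop.

Since $r_i\ge\eta$, this produces finitely many points $y_0,\dots,y_m$. The Lipschitz property gives $r_{i+1}/r_i\in[1/2,3/2]$. Let $J_i$ be the part of $J$ between $y_i$ and $y_{i+1}$. By (A$_{j+1}$), $r_i^2\lesssim J_i$ for $i\le m-2$. Hence
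$$\sum_{i=0}^m r_i^2\lesssim J+r^2.\tag{7}$$

Choose $G_i$ with $\dim G_i\le j$ and $D_{G_i}(y_i)\le2r_i$. Then $D_{G_i}(x)\le3R$, so $G_i$ is near. With $\Lambda'=15\Lambda+2$, we claim that
$$i'\le i\ \text{ and }\ r_{i'},\dots,r_i\le s\quad\Longrightarrow\quad D_{G_{i'}}(y_i)\le\Lambda's.\tag{8}$$

Indeed, for $i'\le\nu<i$,
$$\|(P_{G_{\nu+1}}-P_{G_\nu})y_\nu\|\le\delta_{G_{\nu+1}}(y_\nu)+\delta_{G_\nu}(y_\nu)\le5s.$$
Applying (6), Lemma 2(b), and (6) again gives $\|(P_{G_i}-P_{G_{i'}})y_i\|\le15\Lambda s$. This proves (8).

*Step 3: proof of (B$_j$).* Normalize $[p]_{x,r}=1$, so that $\|p\|_*\le2$. We adapt $p$ to each piece of the arc by projecting it once at every scale.

Put $s_k=2^{-k}R$, and define $k_i\ge0$ by $s_{k_i+1}<r_i\le s_{k_i}$. Then $|k_{i+1}-k_i|\le1$. For $0\le k\le k_i$, let $G_i^k=G_{i'}$, where $i'\le i$ is the least index with $r_{i'},\dots,r_i\le s_k$. By (8), $D_{G_i^k}(y_i)\le\Lambda's_k$. Define
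$$v_i^{-1}=p,\qquad v_i^k=P_{G_i^k}v_i^{k-1},\qquad v_i=v_i^{k_i}.$$

We have $\|v_i^0-p\|\le r+D_{G_i^0}(x)\le4R$, so $\|v_i^0\|_*\le3$. For $k\ge1$, apply (5) with $G=G_i^{k-1}$, $F=G_i^k$ and $z=y_i$. This gives
$$\|v_i^k-v_i^{k-1}\|\le6\Lambda's_k\|v_i^{k-1}\|_*,\qquad\|v_i^k\|_*\le(1+6\Lambda's_k/\rho)\|v_i^{k-1}\|_*.$$
Since $\sum_ks_k\le\rho$, it follows that $\|v_i^k\|_*\lesssim1$ and $\|v_i^k-v_i^{k-1}\|\lesssim s_k$ for $0\le k\le k_i$. The increment $v_i^k-v_i^{k-1}$ is orthogonal to $G_i^k$. Therefore
$$|(v_i^k-v_i^{k-1})^\top z|\lesssim s_k^2\qquad\text{if }\|z-y_i\|\le s_k.\tag{9}$$

We obtain three estimates.

- Summing (9) over $k$ gives $|(v_i-p)^\top y_i|\lesssim r^2$.
- We have $G_i^k=G_{i+1}^k$ for $k\le\min(k_i,k_{i+1})$. So $v_i$ and $v_{i+1}$ coincide or differ by one final increment, and (9) gives $|(v_{i+1}-v_i)^\top y_{i+1}|\lesssim r_i^2$.
- By (5) with $G=G_i^{k_i}$, we have $[v_i]_{y_i,cr_i}\lesssim1$. So (B$_{j+1}$) gives $|v_i^\top(y_{i+1}-y_i)|\lesssim J_i+r_i^2$.

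Insert these into the identity
$$p^\top\Delta=(p-v_m)^\top y_m-(p-v_0)^\top y_0+\sum_{i<m}\Big(v_i^\top(y_{i+1}-y_i)+(v_{i+1}-v_i)^\top y_{i+1}\Big)$$
and use (7). This proves (B$_j$) for all $r\le c\rho/32$, with some constant $C'$.

*Step 4: proof of (A$_j$).* Set $c_j=\min\{c/32,1/(8C')\}$. Let $\|\Delta\|=r\le c_j\rho$, and put $s=r/(4\Lambda')$.

Suppose first that some $r_i>s$. One end of the arc is at distance at least $r/2\ge cs$ from $y_i$. Apply (A$_{j+1}$), with radius $cs$, to the arc from $y_i$ to that end. This gives $r^2\lesssim J$.

Otherwise, (8) gives $D_{G_0}(y_0)\le r/4$ and $D_{G_0}(y_m)\le r/4$. Hence some unit vector $v\in G_0$ has $v^\top\Delta\ge r/2$. By (5), $[v]_{x,r}\le2/\rho$. Now (B$_j$) yields
$$\frac r2\le\frac{2C'}{\rho}(J+r^2)\le\frac{J+r^2}{4r},$$
so $r^2\le J$. This completes the induction.

*Step 5: the whole curve.* Suppose that $\Delta=y(b)-y(a)\ne0$. One endpoint $x$ satisfies $\rho_0(x)\ge\|x\|\ge\|\Delta\|/2$. Applying (A$_1$) from that endpoint, with $r=c_1\|\Delta\|/2$, gives $\|\Delta\|^2\lesssim\int_a^b(\omega+\eta\sigma)$. No constant depends on $\eta$, so we may let $\eta\to0$. ∎

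We first apply Lemma 3 to integral networks with varying null spaces.

**Theorem 1.** *Under Assumption 2, system (1) admits cluster consensus. There is $C$, depending only on the family $\{V_l\}$, such that*
$$\|x(t)-x(\tau_l)\|^2\le\frac{C}{1-q}\big(\|x(\tau_l)\|^2-\|x^*\|^2\big)\qquad(t\ge\tau_l).\tag{10}$$
*Let $V=\bigcap_lV_l$, and let $V_\infty$ be the intersection of all subsequential limits of $(V_l)$. Then $x^*\in V_\infty$ and $P_Vx^*=P_Vx(0)$. In particular, $x^*=P_Vx(0)$ if $V_\infty=V$.*

*Proof.* Since $L\succeq0$, we have $V_l\subseteq\operatorname{null}(L(t))$ for almost every $t$ in the $l$-th window. On that window, $P_{V_l}x(t)$ is constant and $\delta_{V_l}(x(t))$ is nonincreasing. The matrix $\Phi_l$ fixes $V_l$ pointwise and preserves $V_l^\perp$, where its squared norm is at most $q$. With $\epsilon_l=\delta_{V_l}(x(\tau_l))$, it follows that
$$(1-q)\epsilon_l^2\le\|x(\tau_l)\|^2-\|x(\tau_{l+1})\|^2.\tag{11}$$

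For $t\in[\tau_k,\tau_{k+1}]$ with $k\ge l$, let $y$ traverse the polygon $x(\tau_l),\dots,x(\tau_k),x(t)$, spending unit time on each side. The side starting at $x(\tau_i)$ is orthogonal to $V_i$, has length at most $2\epsilon_i$, and stays within $\epsilon_i$ of $V_i$. So (3) holds on that side with $\omega=2\epsilon_i^2$ and $\sigma=2\epsilon_i$.

Lemma 3 and (11) give (10), with $\lim_{t\to\infty}\|x(t)\|^2$ in place of $\|x^*\|^2$. The right side tends to zero as $l\to\infty$, so $x(t)$ converges. Finally, $\epsilon_l\to0$ gives $x^*\in V_\infty$, and $P_Vx(t)$ is constant. ∎

**Remark 2.** Theorem 2 of [3], including its steady-state formula, follows by taking all $V_l$ equal. Here the $V_l$ may have different dimensions and take infinitely many values, in any order. The formula persists, for instance, whenever each value recurs infinitely often.

If sparseness is imposed on the edge weights, no windows are needed.

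**Theorem 2.** *Under Assumption 3, system (1) admits cluster consensus. There is $C$, depending only on $\mathcal K$ and $n$, such that*
$$\|x(t)-x(s)\|^2\le C\sqrt\kappa\,\big(\|x(s)\|^2-\|x(t)\|^2\big)\qquad(0\le s\le t).\tag{12}$$

*Proof.* Let $\mathcal F$ consist of the subspaces $F=\{x:x_i\pm x_j\in K\}$ with $i\neq j$ and $K\in\mathcal K$. It is sparse by Lemma 1(ii). The map $Ex=x_i\pm x_j$ satisfies $EE^\top=2I$, so $E^\top(I-P_K)E=2(I-P_F)$.

For almost every $t$, summing over the edges gives a finite sum $L_0=\sum c_F(I-P_F)$, with $c_F\ge0$ and $F\ne\mathbb R^N$, such that $L\preceq L_0\preceq\kappa L$. In particular, $\sum c_F\le\kappa\operatorname{tr}L$.

Suppose that $\delta_F(p)\le\delta_F(x)+\eta$ for all $F\in\mathcal F$. The Cauchy–Schwarz and Minkowski inequalities give
$$|p^\top Lx|\le\sqrt{p^\top L_0p}\,\sqrt{x^\top Lx}\le\Big(\sqrt{\kappa\,x^\top Lx}+\eta\sqrt{\kappa\operatorname{tr}L}\Big)\sqrt{x^\top Lx}.$$
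Thus (3) holds with $\omega=\sqrt\kappa\,x^\top Lx$ and $\sigma=\sqrt\kappa\,\|x(0)\|\operatorname{tr}L$. Lemma 3 and (2) give (12). Since $\|x(t)\|$ is nonincreasing, $x(t)$ is Cauchy. ∎

The hypothesis of [3] on transition matrices can now be replaced by one on integral Laplacians.

**Corollary 1.** *Let Assumption 3 hold. Suppose that, for a subspace $V$ and numbers $0\le a_l\le b_l$,*
$$a_l(I-P_V)\preceq\widetilde L_l\preceq b_l(I-P_V),\qquad\sum_l\frac{a_l}{1+b_l}=\infty.$$
*Then $x^*=P_Vx(0)$.*

*Proof.* The upper bound gives $V\subseteq\operatorname{null}(L(t))$ almost everywhere, so it suffices to consider solutions in $V^\perp$. Put $z=x(\tau_l)$ and $\gamma=\|z\|^2-\|x(\tau_{l+1})\|^2$. Integrating over the window and using (2) and (12),
$$a_l\|z\|^2\le2\int x^\top Lx+2\int(x-z)^\top L(x-z)\le(1+2C\sqrt\kappa\,Nb_l)\gamma.$$
So the window reduces $\|x\|^2$ by at least the fraction $a_l/(1+2C\sqrt\kappa\,Nb_l)$. These fractions have a divergent sum, and hence $x(t)\to0$. ∎

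**Remark 3.** For unrestricted semidefinite signals in dimension at least two, with $V=\{0\}$, such window bounds guarantee convergence to zero exactly when $\sum a_l/(1+b_l^2)=\infty$ [6, Theorem 1.5]. Assumption 3 improves $b_l^2$ to $b_l$. For example, $a_l=1$ and $b_l=l+1$ suffice here, but not in general.

We turn to necessity. Fix $\alpha>0$ and a set $\mathcal L$ of Laplacians on $n$ nodes. Let $\Sigma$ be the set of nonempty finite products of the matrices $e^{-\alpha L}$, $L\in\mathcal L$. Call a subspace $U$ *attainable* if $P_U\in\overline\Sigma$. Limits of attainable subspaces are attainable.

**Lemma 4.** *(i) If $L_1,\dots,L_k\in\mathcal L$, then $\bigcap_i\operatorname{null}(L_i)$ is attainable.*

*(ii) Let $u,w$ be linearly independent modulo a subspace $T$. Suppose that $T+\mathbb R(u+\xi w)$ is attainable for all $\xi$ in a nondegenerate interval. Then there is an $\mathcal L$-valued signal, constant on each interval $[k\alpha,(k+1)\alpha)$, for which $x(t)$ has no limit for almost every initial state.*

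*Proof.* (i) We argue as in [3, Lemma 4]. Let $U$ be the intersection and let $\Psi=e^{-\alpha L_k}\cdots e^{-\alpha L_1}$. Then $\Psi$ fixes $U$ pointwise and preserves $U^\perp$. If $\|\Psi z\|=\|z\|$, each factor in turn fixes $z$, so $z\in U$. Hence $\|\Psi|_{U^\perp}\|<1$ and $\Psi^m\to P_U$.

(ii) The given subspaces include $T\oplus\mathbb Rv(\theta)$ for $\theta\in[0,\theta^*]$, where $0<\theta^*\le1$ and $v(\theta)$ is the unit vector at angle $\theta$ in a fixed plane orthogonal to $T$. Let $\theta_0=0,\theta_1,\dots$ sweep this interval back and forth, with $2^i$ equal steps in the $i$-th sweep. Then
$$\gamma=\prod_{k\ge1}\cos(\theta_k-\theta_{k-1})>0.$$
Let $P_k$ project onto $T\oplus\mathbb Rv(\theta_k)$. The sequence $P_k\cdots P_1v(0)$ accumulates at both $\gamma v(0)$ and $\gamma v(\theta^*)$.

Choose $\Psi_k\in\Sigma$ with $\sum_k\|\Psi_k-P_k\|<\frac\gamma3\|v(\theta^*)-v(0)\|$. All factors have norm at most one, so this sum bounds $\|\Psi_k\cdots\Psi_1-P_k\cdots P_1\|$. Therefore $\Psi_k\cdots\Psi_1v(0)$ has no limit. For the corresponding signal, the initial states with convergent trajectories form a proper subspace. ∎

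**Theorem 3.** *Let $d\ge2$, and let $\mathcal W$ be a set of positive semidefinite $d\times d$ matrices. Suppose that the family $\mathcal K$ of their null spaces contains a frame and is not sparse. Then there is $n$ such that, for every $\alpha>0$, some switching network on $n$ agents has the following properties.*

- *On each interval $[k\alpha,(k+1)\alpha)$ it is constant and has a single edge, with weight in $\mathcal W$.*
- *The trajectory $x(t)$ has no limit for almost every initial state.*

*Proof.* Choose coordinates $\ell_1,\dots,\ell_d$ on $\mathbb R^d$, with dual basis $e_1,\dots,e_d$, such that the frame consists of the null spaces of $\ell_1,\dots,\ell_d$ and $\ell_0=\ell_1+\dots+\ell_d$. These coordinates serve only to describe subspaces.

By choosing a maximal minor of a basis, write each nonzero proper $K\in\mathcal K$ as
$$K=\Big\{z:\ \ell_\nu(z)=\sum_{\lambda\in\mathcal I}Z_{\nu\lambda}\ell_\lambda(z)\ \text{ for }\nu\in\{1,\dots,d\}\setminus\mathcal I\Big\},\qquad|Z_{\nu\lambda}|\le1.$$
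Let $S$ be the set of all entries $Z_{\nu\lambda}$ that occur. By Lemma 1(ii), $S$ is not sparse. So there are integer polynomials $f,g$ for which the values $f(s)/g(s)$, $s\in S^h$, are dense in $\mathbb R$.

In particular, $S$ is infinite. Hence there are $K_m\in\mathcal K$ with the same index set $\mathcal I$, with convergent matrices $Z_m$, and with pairwise distinct entries $\zeta_m$ in one fixed position. The numbers $\epsilon_m=\zeta_m-\zeta_{m+1}$ are nonzero and tend to zero.

Let $\mathcal L$ consist of the single-edge Laplacians with weights in $\mathcal W$. A *constraint* is a relation $x_i-x_j\in K$ with $K\in\mathcal K$. By Lemma 4(i), the solution space of any finite list of constraints is attainable. It contains $T=\mathbf 1_n\otimes\mathbb R^d$, so we describe solutions with agent 1 at the origin.

*Arithmetic by constraints.* Frame constraints can prescribe any $d$ of the forms $\ell_0,\dots,\ell_d$ at a new agent, provided each prescribed value is the value of the same form at an earlier agent. This determines the new agent uniquely and does not restrict the earlier ones. The value zero is always available from agent 1.

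Call an agent at $ae_1$ a *register holding $a$*. The following operations are possible.

1. *Copying.* From any agent with $\ell_0=a$, create $ae_\nu$ by prescribing $\ell_0=a$ and $\ell_\lambda=0$ for $\lambda\notin\{0,\nu\}$.
2. *Reading a coordinate.* From an agent at $z$, create $\ell_\nu(z)e_\nu$ by prescribing $\ell_1,\dots,\ell_d$. Copy it to a register holding $\ell_\nu(z)$.
3. *Addition.* From registers holding $a$ and $b$, create $be_2$ and then $ae_1+be_2$. Copy the latter to a register holding $a+b$.
4. *Subtraction.* Create $be_2$, and then an agent with $\ell_0=a$, $\ell_2=b$ and $\ell_\lambda=0$ for $\lambda\ge3$. Read its first coordinate, which is $a-b$.
5. *Multiplication by an entry $Z_{\nu\lambda}$ of $K$.* Create $ae_\lambda$. Then create an agent lying in $K$, by a constraint with agent 1, whose $\mathcal I$-coordinates equal those of $ae_\lambda$. This agent is uniquely determined. Read its $\nu$-th coordinate, which is $Z_{\nu\lambda}a$.

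Each operation adds a fixed number of agents, whose positions depend linearly on its inputs.

*The network.* Start with two registers holding free values $a$ and $b$, by constraining $\ell_2,\dots,\ell_d$ to vanish at two agents. Fix $s\in S^h$ with $g(s)\ne0$, and put $\xi=f(s)/g(s)$.

In a first stage, use $K_m$ and $K_{m+1}$ to compute $\epsilon_ma$ and $\epsilon_mb$. In a second stage, use these two registers to compute $f(s)\epsilon_ma$ and $g(s)\epsilon_mb$. Finally, constrain the two results to be equal. The total number $n$ of agents does not depend on $m$ or $s$.

The last constraint says that $b=\xi a$. The solution space is therefore $T+\mathbb R(u_m+\xi w_m)$, where $u_m,w_m$ are the configurations produced by the inputs $(1,0),(0,1)$ before the last constraint is imposed.

Let $m\to\infty$ with $s$ fixed. The first-stage positions are polynomials in the entries of $Z_m,Z_{m+1}$, so they converge to limits independent of $s$. The second-stage positions are $O(\epsilon_m)$ and tend to zero. Thus $u_m\to u$ and $w_m\to w$, where $u,w$ do not depend on $s$. Agent 1 and the two input registers show that $u,w$ are independent modulo $T$.

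It follows that $T+\mathbb R(u+\xi w)$ is attainable for a dense set of $\xi$, and hence for all real $\xi$. Lemma 4(ii) completes the proof. ∎

Say that $\mathcal W$ *guarantees cluster consensus* if, for every $n$, system (1) admits cluster consensus whenever the weights are locally integrable and each $A_{ij}(t)$ is a real multiple of a member of $\mathcal W$.

**Corollary 2.** *Let $d\ge2$, and let $\mathcal W$ be uniformly conditioned, with family of null spaces $\mathcal K$.*

*(i) If $d=2$, or if $\mathcal K$ contains a frame, then $\mathcal W$ guarantees cluster consensus if and only if $\mathcal K$ is sparse.*

*(ii) In general, $\mathcal K$ is sparse if and only if $\mathcal W\cup\mathcal W_0$ guarantees cluster consensus for every finite set $\mathcal W_0$ of positive semidefinite matrices.*

*Proof.* Sufficiency follows from Theorem 2 and Remark 1, since finite additions preserve sparseness and uniform conditioning. Necessity follows from Theorem 3. When $d=2$, a family that is not sparse is infinite, so it contains three distinct lines, which form a frame. For (ii), choose $\mathcal W_0$ to supply a frame. ∎

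## 5. Examples

For $s\in\mathbb R$, let
$$A(s)=\begin{bmatrix}s^2&-s\\-s&1\end{bmatrix}.$$
This weight has rank one, and its null space is the line of slope $s$.

**Example 1 (geometric slopes).** For $\beta>1$, the set $\{\beta^k:k\in\mathbb Z\}$ is sparse. This is familiar from the model theory of the powers of two [16], and we include a direct proof.

Let $E_h$ be the set of sums of at most $h$ terms $\pm\beta^k$. Each nonzero element has a representation with no vanishing nonempty subsum. In such a representation, the modulus of the largest term is at most a constant, depending on $h$ and $\beta$, times that of the sum. Otherwise, rescaling gives representations with largest term $\pm1$ and sums tending to zero. Along a subsequence, each term is constant or tends to zero, and the constant terms form a vanishing subsum.

Hence each bounded part of $E_h$ lies in a finite sum of countable compact sets, and so has countable closure. Integer polynomials $f,g$ take their values in some $E_h$. Multiplying both values by a power of $\beta$, we may assume that $1\le|g(s)|\le\beta$. So each bounded part of the image of $f/g$ also has countable closure, which proves sparseness.

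By Theorem 2, the weights $A(\beta^k)$, together with any finite set of further weights, guarantee cluster consensus.

This includes networks to which [3, Theorem 2] does not apply. Take two agents with $A_{12}(t)=A(2^{-k})$ on $[k,k+1)$. Unit windows satisfy Assumption 2. If the theorem of [3] applied for some windows, their common null space would be the consensus space, and $z=x_1-x_2$ would always tend to zero. But for $z(1)=(1,0)^\top$, Cauchy–Schwarz bounds the later change of the first coordinate by
$$2\Big(\sum_{k\ge1}4^{-k}\Big)^{1/2}\Big(\int_1^\infty z^\top A_{12}z\Big)^{1/2}\le\frac1{\sqrt3}<1.$$

**Example 2 (three agents).** Give edge $(2,3)$ the weight $A(0)$. Allow the weights $A(s)$, $s\in S_1$, on edge $(1,2)$, and the weights $A(s')$, $s'\in S_2$, on edge $(1,3)$. With $x_1=0$, the three constraints give
$$x_2=a(1,s)^\top,\qquad x_3=b(1,s')^\top,\qquad sa=s'b.$$
If $s,s'\to0$ and $s/s'\to\xi$, the solution spaces tend to $T+\mathbb R(0,e_1,\xi e_1)$, where $e_1=(1,0)^\top$.

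Every $\xi>0$ arises in this way for $S_1=S_2=\{1/k:k\ge1\}$. The same holds for $S_1=\{2^{-k}\}$ and $S_2=\{3^{-k}\}$, because $\log_23$ is irrational. In both cases, Lemma 4 gives a nonconvergent network with any prescribed dwell time. For $S_1=S_2=\{2^{-k}\}$, every signal converges by Example 1. Thus two weight families can each guarantee cluster consensus while their union does not.

**Example 3 (the frame hypothesis).** Let $d=4$, and take the weights $\operatorname{diag}(A(2^{-k}),0)$ and $\operatorname{diag}(0,A(3^{-k}))$. Every network splits into two planar networks, both of which converge. Yet the null spaces are not sparse. If they were, the numbers $2^{-k}/3^{-m}$ would lie in a rational image of a sparse set, contrary to Lemma 1(i). So the frame hypothesis in Corollary 2(i) cannot simply be deleted in higher dimensions.

## 6. Conclusion

Under uniform contraction on time windows, cluster consensus persists when the null spaces of the integral Laplacians vary in a sparse family. For uniformly conditioned weights with sparse null spaces, it holds under every locally integrable signal. Among uniformly conditioned families that are planar or contain a frame, sparseness is exactly the condition for this guarantee at all network sizes.

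We have not characterized the admissible families for a fixed number of agents. For weights that are not uniformly conditioned, Theorems 2 and 3 give a sufficient condition and an obstruction, but not an equivalence. The constants in (10) and (12) are not explicit.

## 7. Appendix

*Proof of Lemma 1.* We first show, by the slope argument of [14], that nonempty bounded subsets of integer images of $S$ have upper Minkowski dimension zero. Let $\beta\in[0,1]$ be the supremum of their dimensions, and let $E$ be such a subset with at least two points.

The quotients $(e_1-e_2)/(e_3-e_4)$, with $e_i\in E$ and $e_3\ne e_4$, lie in an integer image. They therefore avoid an interval $(\xi-\gamma,\xi+\gamma)$ with $\xi$ rational and $\gamma>0$. Thus
$$|(e_1-e_2)-\xi(e_3-e_4)|\ge\gamma|e_3-e_4|\qquad(e_i\in E).$$
It follows that $(e,e')\mapsto e-\xi e'$ is bi-Lipschitz on $E\times E$. Its range is a bounded subset of an integer image and has twice the dimension of $E$. Hence $2\beta\le\beta$, and $\beta=0$.

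(i) Let $\phi=f/g$ have size $h$ and real coefficients. Let $Z\subseteq S^h$ be a nonempty finite set on which $g\ne0$ and on which $\phi$ takes distinct, $r$-separated values in $[-1,1]$. Let $e(s)\in\mathbb R^M$ list the monomials of degree at most $h$, and put $v(s)=e(s)/g(s)$.

Choose $s_1,\dots,s_k\in Z$ so that the $v(s_a)$ form a basis of $\operatorname{span}v(Z)$ of maximal volume. By Cramer's rule,
$$v(s)=\sum_ac_a(s)v(s_a),\qquad|c_a(s)|\le1\quad(s\in Z).$$
Both $f$ and $g$ are linear in $e(s)$, so $\sum_ac_a(s)=1$ and $\phi(s)=\sum_ac_a(s)\phi(s_a)$.

Let $Z_b$ be the set of $s\in Z$ for which $|c_b(s)|=\max_a|c_a(s)|$. On $Z_b$, put $t_a=c_a/c_b\in[-1,1]$. Then
$$\Big|\sum_at_a\Big|\ge1,\qquad\phi=\frac{\sum_at_a\phi(s_a)}{\sum_at_a}.$$
Consequently,
$$|\phi(s)-\phi(s')|\le2M\max_a|t_a(s)-t_a(s')|\qquad(s,s'\in Z_b).\tag{13}$$

By Cramer's rule again, $t_a(s)=\frac{g(s_a)}{g(s_b)}y_a(s)$, where $y_a(s)$ is, up to sign, a quotient of two minors of $[e(s),e(s_1),\dots,e(s_k)]$. If $t_a$ is not identically zero on $Z_b$, let $s'$ maximize $|t_a|$ there. Then
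$$t_a(s)=t_a(s')\,\frac{y_a(s)}{y_a(s')},\qquad|t_a(s')|\le1.$$
The last quotient lies in $Y\cap[-1,1]$, where $Y$ is a finite union of integer images depending only on $S$ and $h$.

The set $Y\cap[-1,1]$ has upper Minkowski dimension zero. So each $t_a(Z_b)$ is covered by at most $C_0r^{-\varepsilon/M}$ intervals of length less than $r/(2M)$, where $C_0\ge1$ depends only on $S,h,\varepsilon$. By (13), $|Z_b|\le C_0^Mr^{-\varepsilon}$. Hence $|Z|\le MC_0^Mr^{-\varepsilon}$.

(ii) An integer image of a finite union of rational images of $S$ lies in a finite union of rational images of $S$. By (i), it is not dense in $[-1,1]$. ∎

## References

[1] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, H.-S. Ahn. Matrix-weighted consensus and its applications. *Automatica* 89 (2018).

[2] J. M. Hendrickx, J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* 58 (2013).

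[3] L. Pan, H. Shao, M. Mesbahi, D. Li, Y. Xi. Cluster consensus on matrix-weighted switching networks. arXiv:2107.09292 (2021).

[4] T. Niu, B. Mao, H. Liao, X. Wu, T. Huang. Grounded Laplacians of directed signed matrix-weighted networks: spectral properties and applications to non-trivial consensus. arXiv:2602.11822 (2026).

[5] T. Niu, X. Wu. Non-trivial consensus on directed signed matrix-weighted networks with compound measurement noises and time-varying topologies. arXiv:2603.13828 (2026).

[6] Y. Chitour, P. Mason, D. Prandi. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935 (2020).

[7] I. Amemiya, T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* 26 (1965).

[8] B. Kirchheim, E. Kopecká, S. Müller. Do projections stay close together? *J. Math. Anal. Appl.* 350 (2009), 859–871.

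[9] B. Kirchheim, E. Kopecká, S. Müller. Monotone curves. *Math. Ann.* 351 (2011).

[10] M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.* 59 (1995).

[11] R. Bru, L. Elsner, M. Neumann. Convergence of infinite products of matrices and inner–outer iteration schemes. *Electron. Trans. Numer. Anal.* 2 (1994), 183–193.

[12] R. Eskandari, M. S. Moslehian. Convergence of random products of projections under infinite-periodic selections. arXiv:2609.13957 (2026).

[13] H. Friedman, C. Miller. Expansions of o-minimal structures by sparse sets. *Fund. Math.* 167 (2001), 55–64.

[14] A. Fornasiero, P. Hieronymi, C. Miller. A dichotomy for expansions of the real field. arXiv:1105.2946 (2011).

[15] E. Kopecká, A. Paszkiewicz. Strange products of projections. arXiv:1508.05029 (2015).

[16] L. van den Dries. The field of reals with a predicate for the powers of two. *Manuscripta Math.* 54 (1985).
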